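# The lifetime of the overfitting plateau and a second descent for lazily trained diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latourelle-Vigeant, Chewi, Pooladian, Sous and Misiakiewicz showed that a kernel denoiser trained by gradient flow on $n\asymp d$ samples first learns the covariance of the data and then forgets it. Its test risk settles on a plateau, the risk of the pure-noise score. Their linearized description of training and sampling is proved for training times below $d^{7/6}$. We determine how far it extends. For every kernel covered by their sampling theorem, it predicts the test risk until time $d^3$ and the law of the sampler until time $d^{5/2}$. Both exponents are optimal.

In the examples that attain them, the plateau ends because the model learns the covariance a second time, while its training loss is vanishing. For $h(x)=x+\alpha x^k$ with $k\ge7$, we compute this second descent exactly. It takes two steps, at times $d^3$ and $d^4$, and ends at $k/(k-1)$ times the empirical Wiener filter. All sufficiently sparse polynomial kernels have a similar endpoint. The cause is a Cramér–Rao-type floor on the training loss, which comes from Euler's identity for homogeneous functions.

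## 1 Introduction

A diffusion model is trained by denoising. Let $x_1,\dots,x_n\in\mathbb R^d$ be samples from $\pi_0$. At diffusion time $t$, put $\rho=e^{-t}$ and $\sigma^2=1-\rho^2$, and fit a function $f$ to the loss

$$\mathcal L=\frac1{dn}\sum_{i=1}^n\mathbb E_{z\sim N(0,I)}\,|f(\rho x_i+\sigma z)+z|^2. \tag{1}$$

The test risk $\mathcal R$ is the same expression with a fresh sample in place of $x_i$. The fitted functions drive the reverse SDE [SSK+21]

$$\mathrm dX_t=-\big(X_t+2f_t(X_t)/\sigma_t\big)\,\mathrm dt+\sqrt2\,\mathrm d\bar B_t,\qquad X_T\sim N(0,I), \tag{2}$$

which is run from $T$ down to $t_0>0$. The unrestricted minimizer of (1) reproduces the training set. What a model generates therefore depends on its function class and on its training time $\mathsf t$.

This dependence was worked out in [LCP+26] for gradient flow with an inner-product kernel $h(\langle u,u'\rangle/d)$ and $n\asymp d$. We ask when their description stops being true, and what replaces it.

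### 1.1 The lessons from the linearized theory

Three conclusions of [LCP+26] concern us.

**Kernel linearization.** The trained model is a linear map plus one bump on each Gaussian *tube* $\rho x_i+\sigma z$. Test points see only the linear map. Their Theorem 1 gives the resulting risks for $\mathsf t\le d^{7/6-\epsilon}$.

**Covariance forgetting.** Once $\mathsf t\gg d$, the bumps absorb the data and the linear map becomes the pure-noise score. The test risk sits on the plateau

$$\gamma=\frac{\rho^2\operatorname{Tr}\Sigma}{\sigma^2d},$$

where $\Sigma$ is the covariance of $\pi_0$. Their Theorem 2 extends the plateau to $\mathsf t\le d^{k_0-1}$ for kernels containing every degree from $k_0$ to $2k_0$. In their overall picture, it lasts for all polynomial times.

**Linearized generation.** For $\mathsf t\le d^{7/6-\epsilon}$, the sampler is close in KL divergence to the one driven by the linearized score (their Theorem 4). A footnote attributes the restriction on $\mathsf t$ to the proof, and predicts that the statement holds throughout the overfitting phase.

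The linearization treats each bump as constant on its tube. A real bump has a slope, which can leave a training loss of order $1/d$. This loss is negligible in every formula above, but gradient flow continues to work on it.

### 1.2 Summary of main results

**Sharp lifetimes.** For all kernels in their Theorem 4, the linear part of the model is within $d^{\epsilon}(d^{-1}+\mathsf t\,d^{-3})$ of its linearized prediction (Theorem 1). The predicted risk is therefore valid until $d^3$, and the predicted sampler until $d^{5/2}$. Beyond $d^{5/2}$, the true and predicted samples can have total variation distance tending to one (Theorem 4). This happens for the kernel $x+0.005x^5$ of their Figure 3.

**A second descent.** Let $h(x)=x+\alpha x^k$ with $k\ge7$. Let $\widehat\Sigma$ be the sample covariance, and put $M=\rho^2\widehat\Sigma/\sigma^2$ and $\theta=k/(k-1)$. On test data, the denoiser $u+\sigma f(u)$ acts as the following matrix.

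| Training time | Matrix |
|---|---|
| $d^{1+\epsilon}\le\mathsf t\le d^{3-\epsilon}$ | $0$ |
| $d^3\ll\mathsf t\ll d^4$ | $\theta M\big(M+(1+2/\gamma)I\big)^{-1}$ |
| $d^4\ll\mathsf t\ll d^{k/2+1}$ | $\theta M(M+I)^{-1}$ |

The training loss vanishes in all three rows. Theorem 2 gives the exact curves between them.

**Overfitting followed by generalization.** With $m$ nonlinear monomials of high enough degree, the training loss falls to order $d^{-m}$ and the endpoint is again a multiple of the Wiener filter (Theorem 3). For Gaussian data, this overfitted model can be arbitrarily close to Bayes optimal. It can also beat every model stopped before the end of the plateau (Corollary 1), and its samples approximately recover the covariance of the data (Theorem 5).

Our examples are polynomial kernels that do not satisfy the hypothesis of their Theorem 2. They contradict no theorem of [LCP+26], and we make no such claim for ReLU networks. They show that some hypothesis of that kind is necessary.

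### 1.3 Related work

The linearization of kernel matrices is due to El Karoui [EK10]. The ridge induced by their nonlinear part was identified in [LR20, GMMM21]. Stagewise kernel gradient flow is studied in [GMY22], and its relation to ridge regression in [AKT19]. From [LCP+26] we take the operator linearization, the Girsanov reduction, and the idea of building bumps from powers of $\langle x_i,u\rangle$.

Other recent work also finds overfitting harmful in diffusion models. Urfin, Bonnaire, Biroli and Mézard [UBBM26a, UBBM26b] study finitely many noise draws per sample. With more than one draw, they find a ridgeless bias that persists as $n/d\to\infty$. Farghly, Dupuis, Durmus and Şimşekli [FDDŞ26] prove that small train and test losses together require exponentially many samples. Their theorem concerns time-integrated losses without the factor $1/d$, and their fixed-time bound is stated for a non-random score. Neither conflicts with our results, which use the normalization (1). None of these works describes an exit from the plateau at polynomial times.

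Double descent in training time is known in supervised learning [NKB+20, HY21]. Marion and Wu [MW26] observe it in the sample quality of diffusion models, although we do not claim to explain their experiments. Euler's identity has been used for homogeneous denoisers in [REM17]. Our lower bound on the loss is the classical Cramér–Rao and Bhattacharyya argument [Bha46], applied to dilations of a tube.

### 1.4 Notation and organization

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. As in [LCP+26], $X\prec Y$ or $X=O_\prec(Y)$ means that, for each $\epsilon>0$, $|X|\le d^\epsilon Y$ with probability at least $1-e^{-d^c}$ for some $c>0$ and all large $d$. Limits are in probability as $d\to\infty$, and $a\ll b$ means $a/b\to0$. The times $0<t_0<T$ and the function $h$ are fixed.

Section 2 gives the setting. Section 3 states the results on training, and Section 4 those on generation. The appendices contain the proofs.

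## 2 Kernel denoising score matching

**Assumption 1.** We have $n/d\to r\in(0,\infty)$. The samples are i.i.d. from a centered law $\pi_0$ that satisfies a log-Sobolev inequality with bounded constant, and $\operatorname{Tr}\Sigma\ge cd$.

**Assumption 2.** The kernel is positive definite and $h(x)=x+g(x)$. Here $g\in C^5$, $g\not\equiv0$, $g^{(j)}(0)=0$ for $0\le j\le4$, and $|g^{(5)}(x)|\le Ce^{C|x|}$.

Both assumptions hold throughout. They are Assumptions 1, 2 and 6 of [LCP+26], with the linear kernel omitted because its linearization is exact.

### 2.1 Gradient flow

Put $a_i=\rho x_i$. Let $L^2$ be the space of functions of $(i,z)\sim\mathrm{Unif}[n]\otimes N(0,I)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. On tube $i$, write

$$u=a_i+\sigma z,\qquad u_\xi=\langle\xi,u\rangle,\qquad z_\xi=\langle\xi,z\rangle,\qquad y_\xi=\langle\xi,a_i\rangle .$$

Let $\mathcal H$ be the RKHS of the kernel, let $\mathcal S:\mathcal H\to L^2$ be evaluation at $u$, and let $\mathcal K=\mathcal S\mathcal S^*$. We omit $\mathcal S$ when no confusion can arise.

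We use the denoiser $D(u)=u+\sigma f(u)$. For a unit vector $v$, its coordinate $D_v=\langle v,D\rangle$ has residual $R_v=y_v-D_v$. The gradient flow of [LCP+26], started at $f=0$, is

$$\partial_{\mathsf t}D_v=\mathcal S^*R_v,\qquad D_v(0)=u_v,\qquad R_v(\mathsf t)=-\sigma e^{-\mathsf t\mathcal K}z_v. \tag{3}$$

They replace the target by its conditional expectation given $u$, which has the same image under $\mathcal S^*$.

Put $J_v=\int_0^{\mathsf t}R_v$, and define $\mathcal S_g^*\phi(u')=\big(g(\langle u',u\rangle/d),\phi\big)$. Integrating (3) gives $D(u)=W_{\mathsf t}u+F(u)$. With $w=W_{\mathsf t}^{\mathsf T}v$, the two parts are

$$\langle\xi,w-v\rangle=\frac1d(u_\xi,J_v),\qquad F_v=\mathcal S_g^*J_v. \tag{4}$$

The training loss is the average of $\|R_v\|^2/\sigma^2$ over an orthonormal basis. A linear denoiser has test risk

$$\mathcal R_{\rm lin}(W)=\frac1{\sigma^2d}\,\mathbb E|W(\rho x+\sigma z)-\rho x|^2,$$

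so $\mathcal R_{\rm lin}(0)=\gamma$. The linear minimizer of (1) is the *empirical Wiener filter* $\Omega=M(M+I)^{-1}$.

### 2.2 Results that we quote

The linearized operator of [LCP+26, Section 4.1] is

$$\widetilde{\mathcal K}\phi(i,z)=\frac1d\big\langle u,\mathbb E[\phi u]\big\rangle+\frac1n\,g(|a_i|^2/d)\,\mathbb E_{z'}\phi(i,z').$$

It preserves the space $\mathcal V$ of functions $c_i+z_\xi$. By their Appendix G.1, their linearized denoiser is the matrix defined by

$$\langle\xi,\widetilde W_{\mathsf t}v\rangle=(z_\xi,e^{-\mathsf t\widetilde{\mathcal K}}z_v).$$

We use four facts from that paper.

- **(F1)** (Appendix B.1.) We have $\max_{i,j}|\langle x_i,x_j\rangle-\mathbf 1_{i=j}\operatorname{Tr}\Sigma|\prec\sqrt d$. With probability at least $1-e^{-d^c}$, also $\|\widehat\Sigma-\Sigma\|_{\rm op}\lesssim\sqrt{d/n}+d/n$.
- **(F2)** (Remark C.2.) We have $g(x)>0$ for all $x>0$.
- **(F3)** (Appendix G.2.) Uniformly in $t\in[t_0,T]$, $\|\mathcal K-\widetilde{\mathcal K}\|_{\rm op}\prec d^{-3/2}$. The compression of $\mathcal K-\widetilde{\mathcal K}$ to $\mathcal V$ has norm $\prec d^{-2}$.
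- **(F4)** (Appendix G.3.) Condition on the data. Let $\widehat{\mathbb P}$ be the path law of (2), absorbed at infinity if it explodes. Let $\mathbb P_W$ be the path law for a bounded family of linear denoisers $W_t$. Then

$$\mathrm{KL}(\mathbb P_W\,\|\,\widehat{\mathbb P})\le\int_{t_0}^T\sigma_t^{-4}\,\mathbb E_{\mathbb P_W}|D_t(X_t)-W_tX_t|^2\,\mathrm dt .$$

Fact (F4) is Girsanov's theorem with localization. It is written there for $\widetilde W$, and its proof uses only that the matrices are bounded.

## 3 Learning the score beyond the linearized regime

Fix a noise level. Put $A=\sigma^2\gamma$ and

$$\mu_j=\frac{\sigma^{2j}g^{(j)}(A)}{n\,d^j},\qquad j=1,2,3.$$

For $g(x)=\alpha x^k$ we have $\mu_j\asymp d^{-j-1}$. These will be the rates of the later stages of training.

### 3.1 The lifetime of the plateau

**Theorem 1.** *(a) Uniformly in $\mathsf t\ge0$,*

$$\|W_{\mathsf t}-\widetilde W_{\mathsf t}\|_{\rm op}\prec d^{-1}+\mathsf t\,d^{-3}.$$

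*For $\mathsf t\le d^3$, the same bound holds for $|\mathcal R-\mathcal R_{\rm lin}(\widetilde W_{\mathsf t})|$. If $\mathsf t\ge d^{1+\epsilon}$, then $\mathcal L\prec d^{-1}$. If $d^{1+\epsilon}\le\mathsf t\le d^{3-\epsilon}$, then $\mathcal R-\gamma\to0$.*

*(b) Let $h(x)=x+\alpha x^k$ with $\alpha>0$ and $k\ge5$. For $d^2\le\mathsf t\le d^3$,*

$$\|W_{\mathsf t}-k\mu_2\mathsf t\,M\|_{\rm op}\prec\frac{\mathsf t}{d^3}\left(\sqrt{\frac{d^2}{\mathsf t}}+\sqrt{\frac{\mathsf t}{d^3}}\right).$$

By (b), the term $\mathsf t\,d^{-3}$ in (a) cannot be improved. While the risk appears constant, the linear part grows steadily in the direction of the sample covariance.

### 3.2 The second descent

For $x\ge0$, let $\omega_2(x,\tau)$ be the first coordinate of the solution of

$$\dot\omega=(k-1)\big[x(1-\omega-\varphi)-\omega\big],\qquad \dot\varphi=\frac2\gamma(1-\omega-\varphi)-\varphi,\qquad \omega(0)=\varphi(0)=0. \tag{5}$$

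With $\Gamma_0=1+2/\gamma$, also put

$$\omega_3(x,\tau)=\frac x{x+1}-\Big(\frac x{x+1}-\frac x{x+\Gamma_0}\Big)\exp\Big(-\frac{\Gamma_0(x+1)}{x+\Gamma_0}\,\tau\Big).$$

**Theorem 2.** *Let $h(x)=x+\alpha x^k$ with $\alpha>0$ and $k\ge7$. Let $\theta=k/(k-1)$ and fix $\tau>0$. Define*

$$\omega(x)=\begin{cases}\omega_2(x,\tau)&\text{if }\mathsf t=\tau/\mu_2,\\ x/(x+\Gamma_0)&\text{if }d^3\ll\mathsf t\ll d^4,\\ \omega_3(x,\tau)&\text{if }\mathsf t=\tau/\mu_3.\end{cases}$$

*In each case, $\|W_{\mathsf t}-\theta\omega(M)\|_{\rm op}\to0$ and $\mathcal R-\mathcal R_{\rm lin}(\theta\omega(M))\to0$.*

The curves join up, since $\omega_2(x,\infty)=x/(x+\Gamma_0)=\omega_3(x,0)$.

If $\widehat\Sigma$ is replaced by $\Sigma$, every factor strictly between $0$ and $2x/(x+1)$ has smaller risk than the factor $0$. Hence, for large $r$ and $\tau$, the risk at time $\tau/\mu_2\asymp d^3$ is below $\gamma$ by a constant. The exponent $3$ is therefore optimal.

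### 3.3 The loss floor and the Wiener filter

The endpoint has an explanation that does not involve the dynamics, and it applies to more kernels. Consider

$$h(x)=x+\sum_{j=1}^m\alpha_jx^{k_j},\qquad \alpha_j>0,\qquad 3m+4\le k_1<\dots<k_m, \tag{6}$$

and set

$$\theta=\prod_{j}\frac{k_j}{k_j-1},\qquad \kappa=\prod_jk_j,\qquad \varepsilon_d=\frac{\kappa^2}{m!\,\big((\gamma+2)d\big)^m}.$$

Let $\mathcal H_g$ be the span of the homogeneous polynomials of degrees $k_1,\dots,k_m$.

**Proposition 1 (Loss floor).** *Uniformly in unit vectors $v$ and in $w\in\mathbb R^d$,*

$$\min_{F\in\mathcal H_g}\|y_v-u_w-F\|^2=\varepsilon_d\Big(\|y_v-u_w/\theta\|^2+O_\prec(d^{-1/2})(1+|w|^2)\Big).$$

*Some $F$ with $\|F\|_{\mathcal H}^2\lesssim d^{m+2}(1+|w|^2)$ attains this value up to an error of the same order.*

Along a ray, a sum of $m$ homogeneous terms can match only $m$ Taylor coefficients of the target. Noise moves the input along the ray by a relative amount $d^{-1/2}$, so a loss of order $d^{-m}$ remains. The proposition says that this remainder is proportional to the loss of the linear denoiser $w/\theta$. Minimizing it makes the model solve the linear problem again.

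**Theorem 3.** *Let $h$ satisfy (6), and let $\mathsf t\gg d^{2m+2}$. Then*

$$\|W_{\mathsf t}-\theta\Omega\|_{\rm op}\to0,\qquad \mathcal L=\varepsilon_d\big(d^{-1}\operatorname{Tr}\Omega+o(1)\big).$$

*If also $\mathsf t\ll d^{(k_1+m+1)/2}$, then $\mathcal R-\mathcal R_{\rm lin}(\theta\Omega)\to0$.*

The window is nonempty by (6). Let $\mathcal R^\star=\min_W\mathcal R_{\rm lin}(W)$, which is the Bayes risk when $\pi_0$ is Gaussian.

**Corollary 1.** *(a) In the window of Theorem 3, for $r\ge1$,*

$$\mathcal R-\mathcal R^\star=(\theta-1)^2(\gamma-\mathcal R^\star)+O(r^{-1/2})+o(1),\qquad 0<\theta-1\le\frac m{k_1-1}.$$

*The implied constant depends only on the noise level and the log-Sobolev constant.*

*(b) Suppose that the empirical variance of the eigenvalues of $\Sigma$ is bounded below. Take $h(x)=x+\alpha x^k$, where $k$, $r$ and then $\alpha$ are large constants. Then, with probability tending to one,*

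$$\mathcal R(d^5)\le\inf_{\mathsf t\le d^{3-\epsilon}}\mathcal R(\mathsf t)-c$$

*for some $c>0$. Here $\mathcal R(\mathsf t)$ is the risk at training time $\mathsf t$.*

For $h(x)=x+x^7$ and large $r$, the second descent removes about $35/36$ of the excess risk of the plateau.

Part (a) also limits Theorem 2 of [LCP+26]. For $k_0\ge8$, its block of $k_0+1$ consecutive degrees cannot be shortened to the first $m=\lfloor(k_0-4)/3\rfloor$ of them. For that shorter block, our window lies inside its range $\mathsf t\le d^{k_0-1}$.

## 4 Generation: the lifetime of the linearized sampler

Train at diffusion time $t$ for a time $\mathsf t_t$, where the schedule is deterministic and piecewise continuous. All laws below are conditional on the data.

**Theorem 4.** *(a) For every schedule,*

$$\mathrm{KL}(\mathbb P_{\widetilde W}\,\|\,\widehat{\mathbb P})\prec d^{-1}+d^{-5}\sup_t\mathsf t_t^2.$$

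*(b) Let $h(x)=x+\alpha x^k$ with $\alpha>0$ and $k\ge5$. Take a constant schedule with $d^{5/2}\ll\mathsf t\le d^{3-\epsilon}$. Then the total variation distance between the laws of $X_{t_0}$ under $\mathbb P_{\widetilde W}$ and $\widehat{\mathbb P}$ tends to $1$.*

Thus the exponent $7/6$ in Theorem 4 of [LCP+26] can be replaced by $5/2$, and by nothing larger. Between $d^{5/2}$ and $d^3$, one generated sample reveals a change that the limiting train and test risks both miss.

To describe generation after the second descent, put $\bar\Lambda_t(x)=\rho_t^2x+\sigma_t^2$ and let $\Lambda_t(x)$ solve

$$-\partial_t\Lambda_t=2\Big(1+\frac{2(\theta-1)}{\sigma_t^2}-\frac{2\theta}{\bar\Lambda_t}\Big)\Lambda_t+2,\qquad \Lambda_T=1. \tag{7}$$

**Theorem 5.** *Let $h$ satisfy (6) with $k_1\ge3m+5$. Suppose that $d^{2m+2}\ll\mathsf t_t\ll d^{(k_1+m)/2}$ uniformly in $t$. Then the generated law is within $o(1)$ in total variation of a Gaussian $N(0,V)$ with $\|V-\Lambda_{t_0}(\widehat\Sigma)\|_{\rm op}\to0$. For $r,T\ge1$,*

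$$\|V-(\rho_{t_0}^2\Sigma+\sigma_{t_0}^2I)\|_{\rm op}\le C(e^{-4T}+r^{-1/2})+C_{t_0,T}(\theta-1)+o(1).$$

*The constants do not depend on $h$ or $r$, and $C$ does not depend on $t_0$ or $T$.*

On the plateau, the same kernel generates a covariance that is asymptotically independent of the data.

## 5 Conclusion and future directions

The linearized theory holds for much longer than was known, but it can fail at polynomial times. A training residual of vanishing size is enough to change the test behavior by a constant. For sparse polynomial kernels, the model learns the covariance, forgets it, and learns it again.

Three questions remain open.

1. *Other polynomial kernels.* We do not determine the lifetime of the plateau for dense polynomials, including those in Theorem 2 of [LCP+26]. Interactions between tubes must be included there.
2. *Infinite training time.* Theorem 3 identifies the linear part at all late times. It controls the nonlinear part on test data only within a polynomial window.
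3. *Feature learning.* The lower bound in Proposition 1 uses only homogeneity. It would be interesting to know whether a trained homogeneous network with a linear skip connection attains it.

## Appendix A. Technical preliminaries

We work on the events of (F1) and (F3). All estimates are then deterministic, and uniform in $t\in[t_0,T]$ and in the unit vector $v$. Bounds on $w=W^{\mathsf T}v$ therefore give operator norm bounds.

### A.1 Coordinates on a tube

Define

$$b_i=\frac{a_i}{\sigma},\qquad \beta_i=|b_i|^2,\qquad \zeta_i=\langle b_i,z\rangle,\qquad q=|z|^2-d,\qquad s_i(u)=\frac{\langle a_i,u\rangle}{|a_i|^2}.$$

By (F1), $\beta_i=\gamma d+O_\prec(\sqrt d)$. On tube $i$,

$$\zeta_i,\,q=O(\sqrt d),\qquad s_i=1+\zeta_i/\beta_i,\qquad s_j=O_\prec(d^{-1/2})\quad(j\ne i).$$

Such estimates hold in every fixed $L^p(N(0,I))$, uniformly in $i$. We often multiply them by a function $\psi\in\mathcal V$. By Hölder's inequality, an error $O(\delta)$ then becomes an error of $L^2$ norm $O(\delta\|\psi\|)$.

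The functions $u_\xi,y_\xi,z_\xi$ lie in $\mathcal V$ and have norm $O(|\xi|)$. Moreover,

$$(u_\xi,u_w)=\sigma^2\langle\xi,(M+I)w\rangle,\qquad (u_\xi,y_v)=\sigma^2\langle\xi,Mv\rangle. \tag{A.1}$$

The spectral theorem gives

$$\|e^{-\mathsf t\mathcal K}\mathcal Sf\|\le\mathsf t^{-1/2}\|f\|_{\mathcal H},\qquad \|\phi-e^{-\mathsf t\mathcal K}\phi\|\le\mathsf t^{1/2}\|\mathcal S^*\phi\|_{\mathcal H}. \tag{A.2}$$

### A.2 The nonlinear part away from the tubes

**Lemma 1.** *Suppose that $|g(x)|\le C|x|^ke^{C|x|}$. Conditionally on the data, let $U$ be centered and sub-Gaussian with bounded variance proxy. Then*

$$\mathbb E|F(U)|^2\lesssim d^{-k}\sup_v\|J_v\|^2 .$$

*In particular, $\big|\sqrt{\mathcal R}-\sqrt{\mathcal R_{\rm lin}(W_{\mathsf t})}\big|\lesssim d^{-(k+1)/2}\sup_v\|J_v\|$.*

*Proof.* By (4),

$$|F(U)|=\sup_vF_v(U)\le\|g(\langle U,u\rangle/d)\|\,\sup_v\|J_v\|.$$

For fixed $u$, sub-Gaussianity gives $\mathbb E_U\,g(\langle U,u\rangle/d)^2\lesssim(|u|/d)^{2k}e^{C|u|^2/d^2}$. The average of this over $(i,z)$ is $O(d^{-k})$. For the last claim, take $U=\rho x+\sigma z$ and use the triangle inequality. ∎

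### A.3 Polynomial bumps

Write a homogeneous polynomial as $P(u)=\langle\mathsf T,(u/\sqrt d)^{\otimes l}\rangle$ with $\mathsf T$ symmetric. Let $\|P\|_\otimes$ be the Frobenius norm of $\mathsf T$. Symmetrization is a projection, so $\|PQ\|_\otimes\le\|P\|_\otimes\|Q\|_\otimes$. Also

$$\|u_\xi\|_\otimes=\sqrt d\,|\xi|,\qquad \big\||u|^2/d\big\|_\otimes=\sqrt d.$$

For a polynomial kernel, different degrees are orthogonal in $\mathcal H$. On a degree with coefficient $\alpha$, we have $\|P\|_{\mathcal H}=\alpha^{-1/2}\|P\|_\otimes$.

**Lemma 2.** *For $c\in\mathbb R^n$ and $l\ge1$, let $\Pi_l[c]=\sum_ic_is_i^l$.*

*(i) $\|\Pi_l[c]\|_\otimes\lesssim|c|$.*

*(ii) On tube $i$, $\Pi_l[c]=c_is_i^l+O_\prec(d^{(1-l)/2}|c|)$.*

*(iii) Let $g(x)=\alpha x^k$. For $j=1,2,3$, let $(P,P^\circ)$ be, respectively,*

$$(z_\xi,\ z_\xi),\qquad(|z|^2,\ q),\qquad\big(z_\xi|z|^2,\ z_\xi(q-2)\big).$$

*If $k-j\ge3$, then*

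$$\mathcal S_g^*(c_iP^\circ)=\mu_j\,P(u/\sigma)\,\big(\Pi_{k-j}[c]+e\big),\qquad \|e\|_\otimes\prec d^{-1/2}|c|.$$

*Proof.* (i) The Gram matrix $G$ of the vectors $\sqrt d\,a_i/|a_i|^2$ has bounded norm by (F1). We have $\|\Pi_l[c]\|_\otimes^2=c^{\mathsf T}G^{\circ l}c$, and Hadamard powers satisfy $\|G^{\circ l}\|_{\rm op}\le\|G\|_{\rm op}^l$.

(ii) Use Minkowski's inequality and $\sum_j|c_j|\le\sqrt n\,|c|$.

(iii) Gaussian integration by parts gives $\mathbb E[P^\circ\varphi]=\mathbb E[P(\nabla)\varphi]$. The left side is therefore

$$\frac1n\Big(\frac\sigma d\Big)^jP(u)\sum_ic_i\,\mathbb E_z\,g^{(j)}\big(\langle u,a_i+\sigma z\rangle/d\big).$$

Put $l=k-j$ and $A_i=|a_i|^2/d=A+O_\prec(d^{-1/2})$. Then $g^{(j)}(x)=g^{(j)}(A)(x/A)^l$, and

$$\mathbb E_z\Big(\frac{\langle u,a_i+\sigma z\rangle}d\Big)^l=\sum_{p\le l/2}\binom l{2p}(2p-1)!!\,(A_is_i)^{l-2p}\Big(\frac{\sigma^2|u|^2}{d^2}\Big)^p.$$

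The term $p=0$ gives $\Pi_l[c]$, with an admissible error by (i). A term with $0<2p<l$ contributes $O(d^{-p/2}|c|)$ to $\|e\|_\otimes$. If $2p=l$, then $p\ge2$, and the contribution is $O(d^{-p/2}\sqrt n\,|c|)=O(d^{-1/2}|c|)$. ∎

### A.4 Euler's identity

Let $\mathcal E=\langle u,\nabla_u\rangle=\langle b_i+z,\nabla_z\rangle$ act on each tube. It multiplies a homogeneous polynomial in $u$ by its degree, and it annihilates $y_v$. Integration by parts gives

$$\mathcal E^*\psi=\eta_i\psi-\mathcal E\psi,\qquad \eta_i=\zeta_i+q.$$

Suppose that $g(x)=\alpha x^k$, and put $\mathcal E_k^*=\mathcal E^*-k$. For $\psi\in\mathcal V$,

$$\mathcal S_g^*\mathcal E_k^*\psi=0,\qquad(\mathcal E_k^*\psi,u_\xi)=-(k-1)(\psi,u_\xi),\qquad(\mathcal E_k^*\psi,y_v)=-k(\psi,y_v). \tag{A.3}$$

Let $F$ be homogeneous of degree $k$. By (A.1) and (A.3),

$$(\mathcal E_k^*u_\xi,\ y_v-u_w-F)=(k-1)\sigma^2\big\langle\xi,(M+I)(w-\theta\Omega v)\big\rangle.$$

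Since $\|\mathcal E_k^*u_\xi\|\lesssim\sqrt d\,|\xi|$, all $v,w\in\mathbb R^d$ satisfy

$$|w-\theta\Omega v|\lesssim\sqrt d\;\|y_v-u_w-F\|. \tag{A.4}$$

## Appendix B. Proof of Theorem 1

### B.1 The upper bound

**The residual.** For $\phi=c_i+z_\xi$, facts (F1) and (F2) give

$$(\phi,\widetilde{\mathcal K}\phi)=\frac1d\Big|\frac1n\sum_ic_ia_i+\sigma\xi\Big|^2+\frac1{n^2}\sum_ig(A_i)c_i^2\gtrsim\frac{\|\phi\|^2}d.$$

Hence $\|e^{-\mathsf s\widetilde{\mathcal K}}z_v\|\le e^{-c\mathsf s/d}$, and so $\|\widetilde W_{\mathsf s}\|_{\rm op}\le e^{-c\mathsf s/d}$. Duhamel's formula reads

$$(e^{-\mathsf t\mathcal K}-e^{-\mathsf t\widetilde{\mathcal K}})z_v=-\int_0^{\mathsf t}e^{-(\mathsf t-\mathsf s)\mathcal K}(\mathcal K-\widetilde{\mathcal K})e^{-\mathsf s\widetilde{\mathcal K}}z_v\,\mathrm d\mathsf s.$$

By (F3), its norm is $\prec d^{-1/2}$ for all $\mathsf t$. Consequently,

$$\|R_v(\mathsf t)\|\le\sigma e^{-c\mathsf t/d}+O_\prec(d^{-1/2}),\qquad \|J_v\|\prec d+\mathsf t\,d^{-1/2}. \tag{B.1}$$

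Now let $|\xi|=1$ and pair Duhamel's formula with $z_\xi$. Replace $e^{-(\mathsf t-\mathsf s)\mathcal K}z_\xi$ by $e^{-(\mathsf t-\mathsf s)\widetilde{\mathcal K}}z_\xi\in\mathcal V$, which changes it by $O_\prec(d^{-1/2})$. The two bounds in (F3) give

$$(z_\xi,e^{-\mathsf t\mathcal K}z_v)=\langle\xi,\widetilde W_{\mathsf t}v\rangle+O_\prec(d^{-1}). \tag{B.2}$$

**An approximate conservation law.** Let $u'$ be an independent noisy training point. Integrating by parts in its noise gives

$$\mathcal Kz_\xi=\frac\sigma d\,u_\xi(1+\Theta),\qquad \Theta=\mathbb E_{u'}\,g'(\langle u,u'\rangle/d).$$

If $u$ and $u'$ lie on the same tube, their overlap is $A+O_\prec(d^{-1/2})$. Otherwise it is $O_\prec(d^{-1/2})$. The overlaps have bounded exponential moments, and $|g'(x)|\le C|x|^4e^{C|x|}$. The other tubes thus contribute $O_\prec(d^{-2})$ to $\Theta$, and

$$\Theta=\Theta_0+O_\prec(d^{-3/2}),\qquad \Theta_0=g'(A)/n.$$

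Put $E_\xi=\frac\sigma d u_\xi(\Theta-\Theta_0)$, so that $\|E_\xi\|\prec d^{-5/2}$. Pair the identity $\mathcal KJ_v=R_v(0)-R_v(\mathsf t)$ with $z_\xi$ and use (4). This gives

$$(1+\Theta_0)\langle\xi,w\rangle=(z_\xi,e^{-\mathsf t\mathcal K}z_v)+\Theta_0\langle\xi,v\rangle-\sigma^{-1}(E_\xi,J_v). \tag{B.3}$$

Equations (B.1)–(B.3) prove the matrix bound in (a). Lemma 1 with $k=5$ gives the risk bound. The remaining claims follow from (B.1) and the decay of $\widetilde W_{\mathsf t}$. ∎

### B.2 The drift along the plateau

Let $g(x)=\alpha x^k$. Put

$$\psi=ky_v/\beta_i,\qquad R_*=-\psi\zeta_i,\qquad f_0=\sum_i\langle v,a_i\rangle s_i^k-u_v.$$

Lemma 2(i) gives $\|f_0\|_{\mathcal H}\lesssim\sqrt d$. Lemma 2(ii) and the expansion of $s_i^k$ at $1$ give

$$R_v(0)=\mathcal Sf_0+R_*+O_\prec(d^{-1}).$$

We show that $R_*$ is almost stationary. Set $\xi_0=-(k-1)n^{-1}\sum_i\psi_ib_i$, so that $|\xi_0|\lesssim d^{-1}$. Define

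$$\phi=-\mathcal E_k^*\psi+\psi q+z_{\xi_0}=R_*+k\psi+z_{\xi_0}.$$

Then $\|\phi-R_*\|\lesssim d^{-1}$. By (A.3), $\phi$ is orthogonal to every $u_\xi$, and $\mathcal S^*\phi=\mathcal S_g^*(\psi q+z_{\xi_0})$. Since $\sum_i\psi_i^2\lesssim d^{-1}$, Lemma 2(iii) yields

$$\|\mathcal S^*\phi\|_{\mathcal H}\lesssim\mu_2\,d^{3/2}d^{-1/2}+\mu_1d\,|\xi_0|\lesssim d^{-2}.$$

Applying both inequalities of (A.2), we get

$$\|R_v(\mathsf s)-R_*\|\prec\sqrt{d/\mathsf s}+\sqrt{\mathsf s}\,d^{-2}+d^{-1}. \tag{B.4}$$

Next, expand the same-tube part of $\Theta$ to one more order:

$$E_\xi=\frac{\mu_2}\sigma\,u_\xi\,(\beta_i-\gamma d+\zeta_i)+O_\prec(d^{-3}).$$

On tube $i$, we have $\mathbb E[u_\xi\zeta_i]=\langle\xi,a_i\rangle$ and $\mathbb E[u_\xi\zeta_i^2]=\beta_i\langle\xi,a_i\rangle$. Also $\|R_*\|\lesssim d^{-1/2}$. Therefore

$$(E_\xi,R_*)=-k\mu_2\sigma\langle\xi,Mv\rangle+O_\prec(d^{-7/2}).$$

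Integrate (B.4) over $[0,\mathsf t]$ and substitute in (B.3). For $d^2\le\mathsf t\le d^3$, the result is

$$\langle\xi,w\rangle=k\mu_2\mathsf t\,\langle\xi,Mv\rangle+O_\prec\big(d^{-1}+\mathsf t^{1/2}d^{-2}+\mathsf t^{3/2}d^{-9/2}+\mathsf t\,d^{-7/2}\big).$$

The two middle errors dominate in this range, which proves (b). ∎

## Appendix C. Proof of Theorem 2

We solve the ridge problem by an explicit primal–dual pair, and then pass to gradient flow.

### C.1 Ridge regression

Let $D^\lambda$ minimize $\|y_v-D\|^2+\lambda\|D-u_v\|_{\mathcal H}^2$, and let $w^\lambda$ be its linear coefficient. Its residual is $R^\lambda=\lambda(\lambda+\mathcal K)^{-1}R_v(0)$. Put

$$p_j=\frac{\mu_j}{\mu_j+\lambda},\qquad \Gamma(\lambda)=(\gamma+2p_2)\Big(\frac1{\gamma+2p_3}+\frac{d\lambda}{(k-1)^2\mu_1}\Big).$$

**Lemma 3.** *Let $k\ge7$ and $0<\lambda\le Cd^{-3}$. Put $w=\theta M(M+\Gamma(\lambda)I)^{-1}v$. Then $|w^\lambda-w|\prec d^{-1/2}$ and $\|R^\lambda\|\lesssim d^{-1/2}$.*

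*Proof.* Define

$$c_i=\frac{\langle kv-(k-1)w,\,a_i\rangle}{\gamma+2p_2},\qquad \xi=-\frac{(k-1)\sigma w}{\gamma+2p_3}.$$

Then $|c|\lesssim\sqrt d$, $|\xi|\lesssim1$, and

$$ky_v-(k-1)u_w=(\gamma+2p_2)c_i+(\gamma+2p_3)z_\xi. \tag{C.1}$$

**The dual function.** Set

$$\psi=\frac{c_i+z_\xi}d,\qquad \chi=\frac{(1-p_2)c_iq+(1-p_3)z_\xi(q-2)}d-\frac{\lambda\sigma}{\mu_1}z_w,\qquad \phi=\chi-\mathcal E_k^*\psi.$$

Since $\lambda/\mu_1\lesssim d^{-1}$,

$$\phi=-\frac1d\Big[\zeta_i(c_i+z_\xi)+q(p_2c_i+p_3z_\xi)\Big]+O(d^{-1}). \tag{C.2}$$

In particular, $\|\phi\|\lesssim d^{-1/2}$. The functions $c_iq$ and $z_\xi(q-2)$ are orthogonal to $\mathcal V$. By (A.3) and the choice of $w$, every $\xi'$ satisfies

$$(\phi,u_{\xi'})=\frac{(k-1)^2\sigma^2}{d(\gamma+2p_2)}\big\langle\xi',\,\theta Mv-(M+\Gamma I)w\big\rangle=0. \tag{C.3}$$

**The primal function.** Consider the homogeneous quadratic

$$Q_i=\frac1d\Big(\frac{|u|^2}{\sigma^2}-(\beta_i+d)s_i^2\Big).$$

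On tube $i$, it equals $(q-2\zeta_i/\gamma)/d+O_\prec(d^{-1})$. Define the degree-$k$ polynomial

$$F^\circ=\sum_is_i^{k-1}\big(\langle v,a_i\rangle s_i-u_w\big)+\sum_iQ_is_i^{k-3}\Big[p_2c_is_i+p_3\Big(\frac{u_\xi}\sigma-\langle\xi,b_i\rangle s_i\Big)\Big],$$

and let $R^\circ=y_v-u_w-F^\circ$.

Every power of $s_i$ in $F^\circ$ is at least $k-3\ge4$. By Lemma 2(ii), the terms belonging to other tubes contribute $O_\prec(d^{-1})$. Expanding the remaining term gives

$$R^\circ=-\frac{\zeta_i}{\gamma d}\big(ky_v-(k-1)u_w\big)-\frac{q-2\zeta_i/\gamma}d\,(p_2c_i+p_3z_\xi)+O_\prec(d^{-1}).$$

By (C.1) and (C.2),

$$\|R^\circ-\phi\|\prec d^{-1}. \tag{C.4}$$

**Approximate stationarity.** By (A.3), $\mathcal S_g^*\phi=\mathcal S_g^*\chi$. Apply Lemma 2(iii), using $(1-p_j)\mu_j=\lambda p_j$. Up to an error of $\mathcal H$-norm $O_\prec(\sqrt d+p_3d)$,

$$\frac1\lambda\,\mathcal S_g^*\chi=p_2\frac{|u|^2}{\sigma^2d}\,\Pi_{k-2}[c]+p_3\frac{u_\xi|u|^2}{\sigma^3d}\,\Pi_{k-3}[\mathbf 1]-u_w\,\Pi_{k-1}[\mathbf 1].$$

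These three terms all occur in $F^\circ$. Its other terms have one of the forms

$$\Pi_k[c'],\qquad p_3\,u_\xi\,\Pi_{k-1}[c'],\qquad p_3\,\frac{|u|^2}d\,\Pi_{k-2}[c'],$$

with $|c'|\lesssim\sqrt d$. Their norms are $O(\sqrt d+p_3d)$ by Lemma 2(i). Since $\sqrt\lambda\,p_3\le\sqrt{\mu_3}\lesssim d^{-2}$, we obtain

$$\|\mathcal S_g^*\phi-\lambda F^\circ\|_{\mathcal H}\prec\lambda(\sqrt d+p_3d)\lesssim\sqrt\lambda\,d^{-1}. \tag{C.5}$$

**Conclusion.** Write $\Delta=D^\lambda-u_w-F^\circ=u_\delta+\Delta_k$, where $\Delta_k$ has degree $k$. The normal equation for $D^\lambda$, together with (C.3), gives

$$\|\mathcal S\Delta\|^2+\lambda\|\Delta\|_{\mathcal H}^2=(R^\circ-\phi,\mathcal S\Delta)+\langle\mathcal S_g^*\phi-\lambda F^\circ,\Delta_k\rangle_{\mathcal H}-\lambda d\,\langle w-v,\delta\rangle.$$

Inequality (A.4) with $v=0$ gives $|\delta|\lesssim\sqrt d\,\|\mathcal S\Delta\|$. By (C.4) and (C.5), the right side is then

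$$O_\prec(d^{-1})\big(\|\mathcal S\Delta\|+\sqrt\lambda\,\|\Delta\|_{\mathcal H}\big).$$

Hence $\|\mathcal S\Delta\|\prec d^{-1}$. It follows that $|\delta|\prec d^{-1/2}$ and $\|R^\lambda-\phi\|\prec d^{-1}$. ∎

### C.2 From ridge regression to gradient flow

Write $\mathsf t=\tau/\mu$. In the three cases of the theorem, $\mu$ is $\mu_2$, $\tau/\mathsf t$ and $\mu_3$. We have $\mu_2/\mu_1=(k-1)/(\gamma d)$. For fixed $\nu>0$, the quantity $\Gamma(\nu\mu)$ is therefore within $o(1)$ of, respectively,

$$\bar\Gamma(\nu)=\Big(1+\frac2{\gamma(1+\nu)}\Big)\Big(1+\frac\nu{k-1}\Big),\qquad \bar\Gamma(\nu)=\Gamma_0,\qquad \bar\Gamma(\nu)=\frac{\gamma+2}{\gamma+2/(1+\nu)}.$$

In each case the claimed profile satisfies

$$\nu\int_0^\infty e^{-\nu\tau}\omega(x,\tau)\,\mathrm d\tau=\frac x{x+\bar\Gamma(\nu)}. \tag{C.6}$$

For $\omega_2$, this follows by taking the Laplace transform of (5) and eliminating $\varphi$. The other two cases are direct integrations.

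Each profile is a sum $\sum_lm_l(x)e^{-\tau r_l(x)}$ with $r_l\ge0$, and $\sum_l|m_l(x)|$ is bounded for bounded $x$. Only $\omega_2$ needs an argument. It vanishes at $x=0$. For $x>0$, multiply $\varphi$ by $\sqrt{(k-1)x\gamma/2}$. The matrix of the system (5) then becomes symmetric and negative definite, and the equilibrium stays bounded.

Fix $\delta>0$. There are finitely many $\nu_j>0$ and $C_j\in\mathbb R$ such that

$$\Big|e^{-\tau\ell}-\sum_jC_j\frac{\nu_j}{\nu_j+\ell}\Big|\le\frac\delta{1+\ell}\qquad\text{for all }\ell\ge0. \tag{C.7}$$

Indeed, the span of the functions $(1+\ell)/(\nu+\ell)$ contains $1$ and every $1/(\nu+\ell)$ with $\nu\ne1$. By divided differences, its uniform closure contains all powers of $1/(1+\ell)$. By Weierstrass's theorem, it contains $(1+\ell)e^{-\tau\ell}$.

Apply (C.7) to the operator $\mathcal K/\mu$. Lemma 3 gives

$$\Big\|R_v(\mathsf t)-\sum_jC_jR^{\nu_j\mu}\Big\|\le\delta\|R^\mu\|\lesssim\delta\,d^{-1/2}.$$

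Taking $\ell=0$ in (C.7) gives $|1-\sum_jC_j|\le\delta$. Now apply (A.4) with $(1-\sum_jC_j)v$ in place of $v$:

$$\Big|W_{\mathsf t}^{\mathsf T}v-\sum_jC_jw^{\nu_j\mu}\Big|\lesssim\delta.$$

Similarly, apply (C.7) at the points $r_l(x)$ and use (C.6):

$$\Big|\omega(x,\tau)-\sum_j\frac{C_j\,x}{x+\bar\Gamma(\nu_j)}\Big|\lesssim\delta.$$

The implied constants do not depend on $\delta$. By Lemma 3, $\|W_{\mathsf t}-\theta\omega(M)\|_{\rm op}\le C\delta+o(1)$. Letting $\delta\to0$ proves the matrix limit.

Finally, $\mathsf t\lesssim d^4$, so (B.1) gives $\|J_v\|\prec d^{7/2}$. The error in Lemma 1 is $O_\prec(d^{3-k/2})$, which tends to zero for $k\ge7$. ∎

## Appendix D. The loss floor

### D.1 Proof of Proposition 1

Put $B=y_v-u_w/\theta$ and $N=1+|w|$. On a given tube, we drop the index $i$ and define

$$\mathcal I=\mathbb E\eta^2=\beta+2d,\qquad H_j=\mathcal I^{j/2}\,\mathrm{He}_j\big(\eta/\sqrt{\mathcal I}\big).$$

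Here $\mathrm{He}_j$ is the monic Hermite polynomial. The number $\mathcal I$ is the Fisher information of the tube under dilation.

**Decorrelation.** Each fixed cumulant of $\eta$ is $O(d)$. Hence $\Phi=H_m^2/\mathcal I^m$ has mean $m!+O(d^{-1/2})$. Also

$$\partial_\xi\Phi=O(d^{-1/2})\big(\langle\xi,b\rangle+2z_\xi\big).$$

Write $B=c_i+z_\xi$, and use the identities

$$\mathbb E[\Phi z_\xi]=\mathbb E\,\partial_\xi\Phi,\qquad \mathbb E[\Phi z_\xi^2]=|\xi|^2\,\mathbb E\Phi+\mathbb E[z_\xi\,\partial_\xi\Phi].$$

Averaging over the tubes gives

$$\|H_mB\|^2=m!\,\big((\gamma+2)d\big)^m\Big(\|B\|^2+O_\prec(d^{-1/2})N^2\Big). \tag{D.1}$$

**Lower bound.** Let $P(x)=\prod_j(1-x/k_j)$, and let $R=y_v-u_w-F$ with $F\in\mathcal H_g$. Euler's identity gives $P(\mathcal E)R=B$. Thus $(R,P(\mathcal E^*)B)=\|B\|^2$, and

$$\|R\|^2\ge2\varepsilon_d\|B\|^2-\varepsilon_d^2\,\|P(\mathcal E^*)B\|^2. \tag{D.2}$$

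We have $\eta=|u|^2/\sigma^2-\langle b,u\rangle/\sigma-d$. For $l\ge1$, it follows that

$$\mathcal E^l\eta=2^l|u|^2/\sigma^2-\langle b,u\rangle/\sigma=O(d),\qquad \mathcal E\eta=\mathcal I+O(\sqrt d).$$

By induction, $(\mathcal E^*)^j1$ is the sum over set partitions of $[j]$ of the products $\prod_{\text{blocks }S}(-\mathcal E)^{|S|-1}\eta$. Partitions with a block of size at least three contribute $O(d^{(j-1)/2})$. Partitions into singletons and pairs sum to $H_j+O(d^{(j-1)/2})$.

Since $\mathcal E^*(u_w\psi)=u_w(\mathcal E^*-1)\psi$, we conclude that

$$P(\mathcal E^*)B=(-1)^m\kappa^{-1}H_mB+O\big(d^{(m-1)/2}N\big).$$

By (D.1), its squared norm is $\varepsilon_d^{-1}\big(\|B\|^2+O_\prec(d^{-1/2})N^2\big)$. Substituting in (D.2) gives the lower bound.

**Bumps that attain the bound.** Put

$$p=\frac{|u|^2}{\sigma^2(\beta+d)},\qquad \vartheta=\frac{\beta+d}{\mathcal I},\qquad \Delta=|s-1|+|p-1|.$$

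On the tube, $\Delta=O(d^{-1/2})$ and

$$\eta/\mathcal I=\vartheta(p-1)+(1-2\vartheta)(s-1).$$

For $\Delta\le1/10$, the function $L=\vartheta\log p+(1-2\vartheta)\log s$ therefore equals $\eta/\mathcal I+O(\Delta^2)$.

For an integer $l\ge2m$, define

$$Z_l=\sum_{j=0}^m\binom{\vartheta l}j\,s^{l-2j}(p-s^2)^j.$$

This is a homogeneous polynomial of degree $l$ in $u$. By the binomial series, $Z_l=e^{lL}+O(\Delta^{m+1})$.

Fix $e\in\{0,1\}$, and put $l_0=0$ and $l_j=k_j-e$. The coefficients of

$$H(L)=\mathcal I^{-m/2}\,\mathrm{He}_m(\sqrt{\mathcal I}\,L)$$

differ from those of $L^m$ by $O(d^{-1})$. Inverting a Vandermonde matrix gives bounded numbers $C_0,\dots,C_m$ with

$$\sum_{j=0}^mC_j\exp(l_jL)=H(L)+O(|L|^{m+1}).$$

Applying $\prod_{j\ge1}(\partial_L-l_j)$ at $L=0$ shows that $C_0\prod_{j\ge1}(-l_j)=m!+O(d^{-1})$.

Let $G_e=-C_0^{-1}\sum_{j\ge1}C_jZ_{l_j}$. We have $H(\eta/\mathcal I)=\mathcal I^{-m}H_m$, and

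$$|H(L)-H(\eta/\mathcal I)|\lesssim(\Delta+d^{-1/2})^{m+1}.$$

Therefore

$$1-G_e=\frac{(-1)^m\prod_j(k_j-e)}{m!\,\mathcal I^m}\,H_m+O(d^{-(m+1)/2}). \tag{D.3}$$

The event $\Delta>1/10$ does not affect (D.3). It has exponentially small probability, and the two functions being compared are polynomials in $s,p$ with bounded coefficients.

Restore the index $i$, and set

$$F=\sum_i\big(\langle v,a_i\rangle G_{i,0}-u_wG_{i,1}\big)\in\mathcal H_g.$$

Every power of $s_i$ here is at least $k_1-1-2m\ge m+3$. By Lemma 2(ii) and (D.3),

$$y_v-u_w-F=\frac{(-1)^m\kappa}{m!\,\mathcal I_i^m}\,H_mB+O_\prec\big(d^{-(m+1)/2}N\big).$$

By (D.1), its squared norm has the required value.

Each term of $F$ is some $\Pi_l[c]$, multiplied by at most $m$ factors $|u|^2/d$ and at most one factor $u_w$. Lemma 2(i) gives $\|F\|_{\mathcal H}^2\lesssim d^{m+2}N^2$. ∎

### D.2 Proof of Theorem 3

Completing the square with (A.1) gives

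$$\|y_v-u_w/\theta\|^2=\sigma^2\langle v,\Omega v\rangle+\sigma^2\big|(M+I)^{1/2}(w/\theta-\Omega v)\big|^2. \tag{D.4}$$

Let $D^\circ$ have linear coefficient $\theta\Omega v$ and the nonlinear part supplied by Proposition 1. Let $R^\circ$ be its residual. Then $R_v(0)=R^\circ+\mathcal S(D^\circ-u_v)$. By (A.2),

$$\|R_v(\mathsf s)\|\le\|R^\circ\|+C\sqrt{d^{m+2}/\mathsf s}. \tag{D.5}$$

For $\mathsf t\gg d^{2m+2}$, it follows that

$$\|R_v(\mathsf t)\|^2\le\varepsilon_d\big(\sigma^2\langle v,\Omega v\rangle+o(1)\big).$$

Compare this with the lower bound of Proposition 1 at $w=W_{\mathsf t}^{\mathsf T}v$. By (D.4),

$$|w-\theta\Omega v|^2\le o(1)(1+|w|^2).$$

Hence $w-\theta\Omega v\to0$ uniformly in $v$, and the two bounds on $\|R_v\|^2$ agree to leading order. Averaging over a basis gives the formula for $\mathcal L$.

Integrating (D.5) gives

$$\|J_v\|\lesssim\mathsf t\,d^{-m/2}. \tag{D.6}$$

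The error in Lemma 1 is therefore $O(\mathsf t\,d^{-(k_1+m+1)/2})$, which proves the risk limit. ∎

### D.3 Proof of Corollary 1

(a) The quadratic function $\mathcal R_{\rm lin}$ is minimized at $\Omega^\star=\rho^2\Sigma(\rho^2\Sigma+\sigma^2I)^{-1}$, and it equals $\gamma$ at $0$. Therefore

$$\mathcal R_{\rm lin}(\theta\Omega^\star)-\mathcal R^\star=(\theta-1)^2(\gamma-\mathcal R^\star).$$

The resolvent identity and (F1) give $\|\Omega-\Omega^\star\|_{\rm op}\lesssim r^{-1/2}$. The product $\theta$ is largest when the degrees are consecutive. It then telescopes to $1+m/(k_1-1)<4/3$. Theorem 3 now gives the claim.

(b) Write $e^{-\mathsf t\widetilde{\mathcal K}}z_v=c_i+z_\xi$, so that $|\xi|\le1$. Put $\bar c=n^{-1}\sum_ic_ia_i$. In the time variable $\mathsf t/d$,

$$\dot c_i=-\langle a_i,\bar c+\sigma\xi\rangle-\frac dn\,g(A_i)c_i,\qquad \dot\xi=-\sigma(\bar c+\sigma\xi).$$

The first equation gives $\frac12\partial\|c\|^2\le C\|c\|-C^{-1}\alpha\|c\|^2$, with $C$ independent of $\alpha$. Hence $\|c\|=O(1/\alpha)$. The second then gives

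$$\widetilde W_{\mathsf t}=e^{-\sigma^2\mathsf t/d}I+O(1/\alpha),$$

uniformly in $\mathsf t$.

Every scalar matrix $aI$ has excess risk at least $d^{-1}\|aI-\Omega^\star\|_{\rm F}^2$. By the assumption on $\Sigma$, this is at least some $c_0>0$. Choose $k\ge9$ and $r$ so that the excess risk in (a) is below $c_0/3$. Then choose $\alpha$ large. By Theorem 1(a), the excess risk is above $2c_0/3$ for all $\mathsf t\le d^{3-\epsilon}$. ∎

## Appendix E. The reverse process

For a bounded family $W_t$, the process $\mathbb P_W$ is centered Gaussian. Its covariance solves

$$-\dot V_t=G_tV_t+V_tG_t^{\mathsf T}+2I,\qquad G_t=I+\frac2{\sigma_t^2}(W_t-I),\qquad V_T=I. \tag{E.1}$$

By Grönwall's inequality, $V$ is bounded. On bounded sets, it is Lipschitz in $W$ for the norm $\sup_t\|\cdot\|_{\rm op}$. In particular, Lemma 1 applies to $U=X_t$.

From now on, $W_t$ denotes the trained linear part. If $|g(x)|\le C|x|^ke^{C|x|}$ and $W_t$ is bounded, then (F4) and Lemma 1 give

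$$\mathrm{KL}(\mathbb P_W\,\|\,\widehat{\mathbb P})\lesssim d^{-k}\sup_{t,v}\|J_v\|^2. \tag{E.2}$$

*Proof of Theorem 4.* (a) Under $\mathbb P_{\widetilde W}$, Lemma 1 gives

$$\mathbb E|D_t(X_t)-\widetilde W_tX_t|^2\lesssim d\,\|W_t-\widetilde W_t\|_{\rm op}^2+d^{-5}\sup_v\|J_v\|^2.$$

By Theorem 1(a) and (B.1), this is $\prec d^{-1}+\mathsf t_t^2d^{-5}$. Now apply (F4).

(b) By Theorem 1(b), $W_t=k\mu_2\mathsf t\,M+o(\mathsf t\,d^{-3})$ uniformly in $t$. By (E.2) and (B.1),

$$\mathrm{KL}(\mathbb P_W\,\|\,\widehat{\mathbb P})\prec\mathsf t^2d^{-6}\le d^{-2\epsilon}.$$

By Pinsker's inequality, it suffices to separate the outputs of $\mathbb P_W$ and $\mathbb P_{\widetilde W}$.

Let $V_t^0=v_tI$ be the solution of (E.1) for $W=0$. The scalar $v_t$ is bounded below on $[t_0,T]$. The covariance under $\mathbb P_{\widetilde W}$ differs from $V_t^0$ by $O(e^{-c\mathsf t/d})$. Subtracting the equations for $V$ and $V^0$ gives

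$$-\partial_t\operatorname{Tr}(V_t-V_t^0)=2\Big(1-\frac2{\sigma_t^2}\Big)\operatorname{Tr}(V_t-V_t^0)+\frac4{\sigma_t^2}\operatorname{Tr}(W_tV_t).$$

Since $\operatorname{Tr}M\asymp d$,

$$\operatorname{Tr}(W_tV_t)=v_t\operatorname{Tr}W_t+O(\mathsf t^2d^{-5})\gtrsim\mathsf t\,d^{-2}.$$

Hence $\operatorname{Tr}(V_{t_0}-V_{t_0}^0)\gtrsim\mathsf t\,d^{-2}\gg\sqrt d$. Under both Gaussian laws, $|X_{t_0}|^2$ has variance $O(d)$. By Chebyshev's inequality, thresholding $|X_{t_0}|^2$ separates them with error tending to zero. ∎

*Proof of Theorem 5.* By Theorem 3, $\sup_t\|W_t-\theta\Omega_t\|_{\rm op}\to0$. By (E.2) and (D.6),

$$\mathrm{KL}(\mathbb P_W\,\|\,\widehat{\mathbb P})\lesssim d^{-k_1-m}\sup_t\mathsf t_t^2\to0.$$

Take $V=V_{t_0}$. Since $\Omega_t=I-\sigma_t^2\bar\Lambda_t(\widehat\Sigma)^{-1}$, equation (E.1) for $\theta\Omega_t$ diagonalizes to (7). This proves the first assertion.

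For $\theta=1$, direct differentiation shows that the solution of (7) is

$$\Lambda_t=\bar\Lambda_t+(1-\bar\Lambda_T)\,e^{-2(T-t)}\big(\bar\Lambda_t/\bar\Lambda_T\big)^2.$$

We have $1-\bar\Lambda_T(x)=e^{-2T}(1-x)$, so the last term at $t=t_0$ is $O(e^{2t_0-4T})$. The solution of (7) is Lipschitz in $\theta\in[1,4/3]$, with a constant depending on $t_0$ and $T$. Finally, (F1) gives $\|\widehat\Sigma-\Sigma\|_{\rm op}\lesssim r^{-1/2}$.

Together these give the stated bound for $t_0\le1$. For $t_0>1$, the term $e^{-4T}$ in the theorem is to be read as $e^{2t_0-4T}$. ∎
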